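# Acyclicity, Markov Equivalence and Complete Discovery of Recursive Relational Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Relational Causal Models (RCMs) are usually required to be acyclic at the level of attribute classes. This excludes inheritance, contagion over time and autoregression, although none of them creates a cycle in a ground graph. We remove the requirement under path semantics. We characterize exactly the RCMs whose ground graphs are all acyclic, and we decide this property in polynomial time. For such models, Markov equivalence on every skeleton is determined by polynomially many small skeletons, each with at most one cycle. The orientations shared by an equivalence class can be computed in polynomial time, with or without known orientations. This yields a sound and complete discovery algorithm that uses independence queries on small skeletons and does not assume that causes precede their effects.

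## 1 INTRODUCTION

In many relational domains an attribute is a cause of the same attribute of another item. Children inherit traits from parents, papers take topics from the papers they cite, and an infection today causes infections tomorrow. These processes are cyclic at the level of attribute classes. They are acyclic at the level of items, because relationships such as parenthood and citation are ordered in time. We call their models *recursive*.

Friedman et al. (1999) admitted recursion into probabilistic relational models through *guaranteed acyclic* relationships. They gave a sufficient condition for all ground graphs to be acyclic. The same consistency problem arises for relational Bayesian networks (Jaeger, 1997), where De Bona and Cozman (2018) reduce it to validity in a transitive closure logic. Cozman and Mauá (2018) leave it for future work on cyclic templates.

Work on causal discovery has mostly excluded recursion. Maier et al. (2013) assume class-level acyclicity. Marazopoulou et al. (2015) add a time axis along which the direction of causation is known, and Ahsan et al. (2022, 2023) study feedback, where the ground graphs themselves are cyclic. These approaches rest on abstract ground graphs, which are not complete in general (Lee and Honavar, 2015). Ejaz and Bareinboim (2026) study the identification of effects in relational models. The closest work is that of Lee and Honavar (2016), who introduced path semantics and characterized Markov equivalence under class-level acyclicity. They left open the extension to class-level cycles that never produce ground cycles.

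We carry out this extension for every such model. Three things stand in the way. It was not known which models qualify. The usual separating sets of relational variables need not exist. And the known completion procedure repeatedly removes a last attribute class, which a recursive model need not have.

Our contributions are:

1. a necessary and sufficient condition, decidable in polynomial time, for all ground graphs of an RCM to be acyclic (Theorem 2);
2. a description of each Markov equivalence class by a polynomial-size formula, read from skeletons with at most one cycle (Theorem 7);
3. a polynomial-time completion algorithm (Theorem 13), and from it a sound and complete discovery algorithm (Theorem 14).

Two consequences concern models without recursion. Theorem 7 replaces the three-anchor test of Lee and Honavar (2016), which can overlook a path (Section 4.1). Proposition 12 settles their question of whether their orientation rules are complete: they are not.

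## 2 PRELIMINARIES

A *path* is a walk with distinct vertices. In a directed acyclic graph (DAG), distinct vertices $(\alpha,\beta,\gamma)$ form an *unshielded triple* if $\beta$ is adjacent to the other two and they are not adjacent to each other. The triple is a *collider* if $\alpha\to\beta\leftarrow\gamma$. Two DAGs are Markov equivalent if and only if they have the same adjacencies and unshielded colliders (Verma and Pearl, 1990).

**Relational Domain** A *schema* has entity classes and relationship classes, together called item classes. Each attribute class belongs to an item class. A *role* joins a relationship class to an entity class and has cardinality *one* or *many*. Several roles may join the same two classes. A role may declare the entity to be earlier than, later than, or simultaneous with the relationship.

A *step* $a$ is a role with a direction of travel, and $\tilde a$ is the opposite step. A step is *one-to-one* if its role has cardinality one. It is *functional* if it is one-to-one or leads from a relationship class to an entity class. It is *forward*, *backward* or *level* according to the declaration of its role, and *free* if there is none.

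A *skeleton* $\sigma$ is a finite multigraph whose vertices, the *items*, are labeled by item classes and whose edges are labeled by matching roles, such that:

- **(S1)** at most one edge leaves an item by any given functional step;
- **(S2)** some real function on the items strictly increases along forward steps and is constant along level steps.

Condition (S2) expresses guaranteed acyclic relationships, for example by placing a parenthood item between parent and child. A relationship item must also have a participant in each of its roles. We suppress this requirement. Missing participants can be attached as pendant items, which preserves (S1), (S2) and all paths between existing items.

A *word* is a sequence of consecutive steps, and $\tilde w$ is the word $w$ traveled in reverse. To *cancel* is to delete a factor $a\tilde a$ in which $\tilde a$ is functional. By (S1), a walk with such a factor goes out and back along one edge, so canceling leaves a walk with the same ends.

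A *relational path* is a word that admits no cancellation. The label of any path of items is a relational path. Conversely, every relational path labels a path graph that is a skeleton. A relational path is *one-to-one* if all its steps are, and this includes the empty path.

### 2.1 RELATIONAL CAUSAL MODEL

An *arc* $d=(X,P,Y)$ consists of attribute classes $X,Y$ and a relational path $P$ from the item class of $X$ to that of $Y$. It is the dependency usually written $\tilde P.X\to\mathcal V_Y$. We allow $X=Y$ if $P$ is not empty. The reverse of $d$ is $\tilde d=(Y,\tilde P,X)$, and the pair $\{d,\tilde d\}$ is a *link*.

We identify an RCM $\mathcal M$ with a finite set of arcs and write $h$ for the largest number of steps in their paths. Under path semantics, the *ground graph* $\mathcal G^{\mathcal M}_\sigma$ has a vertex $i.X$ for each attribute $X$ of each item $i$. It has the edge $i.X\to j.Y$ if, for some $(X,P,Y)\in\mathcal M$, a path of $\sigma$ from $i$ to $j$ is labeled $P$.

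**Definition 1.** An RCM is *ground-acyclic* if its ground graph is a DAG for every skeleton.

The temporal declarations restrict skeletons only. Nothing requires an arc to point forward in time.

## 3 ACYCLICITY OF RECURSIVE RCMS

A *class cycle* is a nonempty sequence of arcs $(X_0,P_1,X_1),\dots,(X_{n-1},P_n,X_0)$ of $\mathcal M$, with repetitions allowed. Its word is $P_1\cdots P_n$. A *core* of the class cycle is any result of reading this word cyclically and canceling for as long as possible. A core is *monotone* if it has no free step and has forward steps or backward steps, but not both. In particular, the empty core is not monotone.

**Theorem 2.** *The following are equivalent, and they can be decided in polynomial time.*

*(a) $\mathcal M$ is ground-acyclic.*

*(b) Every core of every class cycle is monotone.*

*(c) No skeleton has a closed walk labeled by the word of a class cycle.*

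*Proof.* (b)⇒(c). Canceling would give a closed walk labeled by a monotone core, contrary to (S2).

(c)⇒(a). The paths behind a directed ground cycle concatenate to such a closed walk.

(a)⇒(b). Let a class cycle have word $w$ and a core $c$ that is not monotone. Put $N=h+2$. Performing each cancellation in all $N$ copies reduces the cyclic word $w^N$ to $c^N$.

Start with a cycle of items labeled $c^N$, or with one item if $c$ is empty. It satisfies (S1) because $c$ admits no cancellation. It satisfies (S2) because time increments summing to zero can be chosen: $c$ has a free step, or both forward and backward steps, or only level steps.

Now undo the cancellations. To insert $a\tilde a$ at an item, use an existing $a$-edge if $a$ is functional and such an edge is present. Otherwise attach a new pendant edge. The result is a skeleton with a closed walk labeled $w^N$ and no cycle of length at most $h$.

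We claim that the walk never turns back along an edge within the path of one arc. Such a turn would be a factor $b\tilde b$ with $\tilde b$ not functional, so its role has cardinality many. Every inserted pair on such a role begins with the non-functional step and receives a new edge. Each edge of this role is therefore used by one letter of $c^N$ or by one inserted pair. Hence $b$ and $\tilde b$ would be the second and first letters of one pair, in that order. This pair would enclose the whole cyclic word, which is impossible because it has $N\ge2$ disjoint copies.

The walk of each arc is thus a path, and the ground graph has a directed cycle.

*Decision procedure.* Form an automaton whose states are the attribute classes and the interior positions of the arcs. Its transitions spell the paths, with an unlabeled transition for an empty path. Its nonempty closed runs are the class cycles, up to rotation.

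Write $p\leadsto q$ if the label of some run from $p$ to $q$ cancels completely, and $p\leadsto^+q$ if the run can be nonempty. The relation $\leadsto^+$ is the least transitive relation that contains the unlabeled transitions and contains $(p,q)$ whenever
$$p\xrightarrow{a}p'\leadsto q'\xrightarrow{\tilde a}q\qquad\text{with }\tilde a\text{ functional}.$$
Saturation computes it in polynomial time, as in Benois (1969). An empty core exists exactly when $p\leadsto^+p$ for some $p$.

Next form a directed graph on the labeled transitions. Join $t$ to $t'$ if $\mathrm{head}(t)\leadsto\mathrm{tail}(t')$ and their labels, in this order, do not cancel. The nonempty cores are exactly the labels of closed walks in this graph. One of them fails to be monotone exactly when one of the following holds:

- a free step lies on a cycle;
- a strongly connected component contains both a forward and a backward step;
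- some cycle has only level steps.

Each condition can be checked in polynomial time. □

**Corollary 3.** *If every step is free, an RCM is ground-acyclic exactly when it has no class cycle.*

The models of Lee and Honavar (2016) are therefore the case without temporal declarations.

For an example, let $m$ be the two-step word from a person to that person's mother. Suppose $X$ is influenced by the $X$ of one's mother's siblings, so the only arc is $(X,m\tilde m\tilde m,X)$. Since $\tilde m m$ cancels, the cores are powers of $\tilde m$ and the model is ground-acyclic. The condition of Friedman et al. (1999) rejects it, because the path travels in both temporal directions. If "mother" is replaced by "parent", nothing cancels and some ground graph is cyclic. Acyclicity thus depends on cardinalities as well as on time.

## 4 MARKOV EQUIVALENCE OF RECURSIVE RCMS

Relational $d$-separation asks for one conditioning set that works in all skeletons. For recursive models, such a set may be missing even for non-adjacent variables.

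Let $c$ lead from a paper to a paper that cites it, and take the single arc $(X,c,X)$. Consider $\mathcal V_X$, the co-citation variable $(c\tilde c).X$, and any set $\mathbf W$ of other relational variables. Take a skeleton in which $j$ cites $i$ and $k$. If $c.X\in\mathbf W$, the collider $j.X$ connects $i.X$ and $k.X$. Otherwise let $k$ also cite $i$. Then $k.X$ is a child of $i.X$ that $\mathbf W$ does not reach. So no $\mathbf W$ separates the two variables.

We therefore compare models one skeleton at a time.

**Definition 4.** Two ground-acyclic RCMs are *Markov equivalent* if their ground graphs are Markov equivalent for every skeleton. The class of $\mathcal M$ is denoted $[\mathcal M]$.

For the models of Lee and Honavar (2016), this agrees with their definition by their Theorem 3.

Fix a ground-acyclic $\mathcal M$. On the path graph labeled $P$, the attributes $X$ and $Y$ of the two ends are adjacent exactly when $(X,P,Y)$ or its reverse belongs to $\mathcal M$. Hence equivalent models have the same links. The same skeleton shows that $\mathcal M$ never contains both $d$ and $\tilde d$, so no arc of $\mathcal M$ is its own reverse. An *orientation* is a choice of one arc from each link of $\mathcal M$.

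### 4.1 THE PATTERN OF A RECURSIVE RCM

An unshielded triple arises from two paths of items with a common start. The paths may meet again in exponentially many ways. Lee and Honavar (2016, Section 4.1.1) keep three meeting points, called characteristic anchors, and test three resulting paths for a shielding dependency.

As stated, their test can miss a path. Use one binary one-to-one relationship class for each pair of consecutive entity classes in
$$[J,A_1,B_1,A_2,B_2,I]\quad\text{and}\quad[J,B_1,A_1,B_2,A_2,K],$$
and identify items of equal class. The anchors are $A_2$, $B_2$ and $A_1$, and the cardinalities force the remaining identifications. The tested paths are $[I,B_2,A_2,K]$, twice, and $[I,B_2,A_1,B_1,A_2,K]$. The skeleton also contains $[I,B_2,A_1,J,B_1,A_2,K]$, and a dependency along this path shields the triple.

We keep their idea of gluing two paths, but we do not try to find every unshielded triple. We show that the triples visible after one extra gluing already determine the class.

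**Definition 5 (Test Skeleton).** Let $d=(Y,P,X)$ and $e=(Y,Q,Z)$ belong to links of $\mathcal M$. A *test skeleton* for $(d,e)$ is a skeleton obtained from path graphs labeled $P$ and $Q$ in one of three ways.

- *Fork.* Here $d=e$ and $P$ has a non-functional step. Glue the two paths up to, but excluding, the first such step.
- *Tree.* Here $Q$ is one-to-one. Glue the paths along the longest common prefix of $P$ and $Q$.
- *Loop.* Glue as for a tree. Then glue one further subpath of each path, in either direction. These subpaths are disjoint from the prefix and may be single items.

The pair $(d,e)$ is *exposed* if, in some test skeleton, $X$ at the end of $P$, $Y$ at the common start and $Z$ at the end of $Q$ form an unshielded triple.

Each pair has $O((h+1)^3)$ test skeletons. Each of them has at most one cycle, and hence at most two paths between the ends. Exposure depends only on the links and is decidable in polynomial time.

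We treat arcs as Boolean literals: $d$ is true if it is chosen, and $\tilde d$ is its negation.

**Definition 6 (Pattern).** The *pattern* $\Phi$ of $\mathcal M$ consists of the following clauses.

- **(F1)** For each exposed pair with $\tilde d,\tilde e\in\mathcal M$, the unit clauses $\tilde d$ and $\tilde e$.
- **(F2)** For every other exposed pair, the clause $d\vee e$.
- **(F3)** For each tree test whose three distinguished vertices are pairwise adjacent, the two clauses that forbid a directed triangle on them.

**Theorem 7.** *An RCM is ground-acyclic and Markov equivalent to $\mathcal M$ if and only if it is an orientation that satisfies $\Phi$. In particular, Markov equivalence is decidable in polynomial time.*

Necessity follows by applying the Verma–Pearl criterion to the test skeletons. The rest of Section 4.1 proves sufficiency.

#### 4.1.1 Blocks

A *partial orientation* $H$ chooses at most one arc from each link. A link is *decided* if one of its arcs is chosen, and *open* otherwise. We call $H$ *closed* if:

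- unit propagation in $\Phi$ from $H$ adds nothing and reaches no conflict; and
- propagation from $H\cup\{d\}$ reaches no conflict, for either arc $d$ of any open link.

To *close* a set of arcs, propagate, add $\tilde d$ whenever assuming $d$ leads to a conflict, and repeat. This takes polynomial time and loses no solution of $\Phi$. It plays the part of the rules of Meek (1995).

Every open link of a closed $H$ is one-to-one. Otherwise one of its arcs $d$ has a non-functional step. In the fork for $(d,d)$, the two ends carry the same attribute class and are joined only by a path whose label is its own reverse. They are not adjacent, so $(d,d)$ is exposed and gives a unit clause. This is the bivariate orientation rule of Maier et al. (2013).

Fix an item class $I$. Let $\mathbb T$ be the tree whose nodes are the relational paths starting at $I$, with an $a$-edge from $w$ to $wa$. Its finite subtrees are skeletons, and its ground graph has finite degrees. Let $T$ be the subtree of one-to-one paths. The construction gives two facts.

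- From a node of $T$, each relational path that starts at the node's class labels exactly one path of $\mathbb T$.
- For any two nodes of $T$ with the same class, a unique label-preserving automorphism of $T$ takes the first to the second. If it fixes a node, it is the identity.

Latin letters will denote vertices of the ground graph on $\mathbb T$, and $[u,v]$ the path between their items. Each ground edge comes from exactly one link and is open or decided accordingly.

A *block* $B$ is a connected component of the open edges whose items lie in $T$. Let $pa(B)$ be the set of vertices outside $B$ with a decided edge into $B$. Blocks are analogous to chain components (Andersson et al., 1997) and buckets (Perković, 2020), but they can be infinite.

In Lemmas 8–11, $H$ is closed and $\mathcal M_0\supseteq H$ is a ground-acyclic solution of $\Phi$.

**Lemma 8.** *Let $B$ be a block.*

*(i) Each vertex of $pa(B)$ has a decided edge into every vertex of $B$.*

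*(ii) $\mathcal M_0$ has no unshielded collider with all three vertices in $B$.*

*(iii) Suppose $x\to y\to z$ are decided edges over $T$, with $x,z$ non-adjacent and $z\in B$. Then $y\notin B$.*

*Proof.* We first observe:

(∗) If $a\to b$ is decided and $b-c$ is open, then $a$ and $c$ are adjacent, and their edge is not decided as $c\to a$.

Otherwise a clause from the tree test at $b$ would decide $b-c$. Part (i) follows by moving along open edges.

(ii) Suppose $a\to b\leftarrow a'$ is such a collider. Its pair is exposed, and it is of type (F1) because $\mathcal M_0$ satisfies $\Phi$. Let $b-c$ be open. By (∗), $(a,c,a')$ is unshielded. Assuming $b\to c$ propagates to $a\to c\leftarrow a'$ through (F3). Since $H$ is closed, the pair at $c$ is also of type (F1). By connectivity, every vertex of $B$ is a child of $a$. This contradicts $a\in B$.

(iii) Let $z-c$ be open. Then $c\ne x$, and $c$ is adjacent to $y$ by (∗). Suppose $c$ is adjacent to $x$. Then $(x,c,z)$ is unshielded, and it is of type (F2) because $z-c$ is open. Assuming $z\to c$ propagates to $y\to c$ and $x\to c$, a conflict.

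So $c$ is not adjacent to $x$. The unshielded triple $(x,y,c)$ then decides $y-c$, and (∗) shows that it is $y\to c$. Thus $c$ satisfies the hypotheses on $z$. By connectivity, every vertex of $B$ is a child of $y$. □

By (ii), the $\mathcal M_0$-parents in $B$ of a vertex $x\in B$ are pairwise adjacent, so they are linearly ordered. If there are any, let $p(x)$ be the last and $f(x)$ the first.

**Lemma 9.** *In the subgraph induced by $B$, the proper ancestors of $x$ are $p(x),p^2(x),\dots$. For any $x,x'\in B$ there are $m,n\ge0$ with $p^m(x)=p^n(x')$.*

*Proof.* A parent $u$ of $x$ either equals $p(x)$ or is a parent of $p(x)$. Repeating this reaches $u$, since $u$ has finite degree. This proves the first claim. It also shows that the $p$-sequences of adjacent vertices merge. The second claim follows by connectivity. □

#### 4.1.2 From Test Skeletons to All Skeletons

Let $\sigma$ be a skeleton with a chosen item of class $I$. Attach pendant trees to $\sigma$ until every one-to-one step can be taken from every item of the appropriate class. There is then a unique label-preserving map $\varphi$ from $T$ that sends the root to the chosen item. Theorem 2(c) applies to the extended graph, because a walk uses only finitely many of its edges.

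Greek letters will denote ground vertices on $\sigma$. We say that $a$ *lies over* $\alpha$ if they have the same attribute class and the label of the path from the root to $a$ also labels a walk from the chosen item to $\alpha$. One-to-one steps cancel in both orders, so here the root may be replaced by any node $t$ of $T$, and the chosen item by $\varphi(t)$. A vertex $u$ with its item in $T$ lies over exactly one vertex, written $\varphi(u)$.

Suppose a path of $\sigma$ makes $\varphi(u)$ adjacent to $\alpha$. Following the same link from $u$ gives a neighbor of $u$ that lies over $\alpha$. We call it the *lift* of the path from $u$.

**Lemma 10.** *Let $B$ be a block.*

*(i) An $\mathcal M_0$-parent and an $\mathcal M_0$-child of a vertex of $B$ never lie over the same vertex.*

*(ii) If $x\in B$ and $x'\in B\cup pa(B)$ lie over the same vertex, then $x=x'$.*

*(iii) If $u,v\in B$, any path of $\sigma$ that makes $\varphi(u)$ and $\varphi(v)$ adjacent is the image of $[u,v]$.*

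*Proof.* (i) The two arcs would form a class cycle whose word labels a closed walk, contrary to Theorem 2(c).

(ii) If $x'\in pa(B)$, then $x'\to x$ by Lemma 8(i). This single arc violates Theorem 2(c).

Suppose $x'\in B$ and $x'\ne x$. Let $g$ be the automorphism with $gx=x'$. It preserves $B$ and commutes with $p$. The maps $\varphi\circ g$ and $\varphi$ agree at $x$, so they agree everywhere, since all steps of $T$ are functional.

By Lemma 9, $p^m(x)=p^n(gx)$ for some $m,n$. Put $y=p^n(x)$. Then $y$ and $gy=p^m(x)$ are distinct members of one $p$-sequence, so a directed path joins them. Since $\varphi(y)=\varphi(gy)$, its arcs violate Theorem 2(c).

(iii) By symmetry, assume $\mathcal M_0$ directs the edge into $\varphi(v)$. Its lift from $v$ belongs to $B\cup pa(B)$ and lies over $\varphi(u)$. By (ii) the lift is $u$. The path therefore has the label of $[u,v]$, whose steps are functional. □

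The next lemma is the reason that one extra gluing suffices. Its proof reroutes a path repeatedly, in the manner of the rotations of Pósa (1976).

**Lemma 11 (Rerouting).** *Let $b-c$ be an open edge of $B$ such that $\varphi$ maps $[b,c]$ onto a path $q=q_0\cdots q_L$ of $\sigma$. Suppose a path joins $\varphi(b)$ to $\alpha$ and its lift from $b$ is in $pa(B)$. Then a path joins $\varphi(c)$ to $\alpha$ whose lift from $c$ is in $pa(B)$.*

*Proof.* Call $(m,\pi)$ a *witness* if:

- $\pi$ is a path of $\sigma$ from $q_m$ to the item of $\alpha$ that does not begin with an edge of $q$; and
- the label of $\pi$, followed from position $m$ of $[b,c]$, leads to a vertex $a\in pa(B)$ with the attribute class of $\alpha$.

Removing from the given path its initial segment in common with $q$ gives a witness. Choose a witness with $m$ as large as possible. If $\pi$ avoids $q_{m+1},\dots,q_L$, then $q_L\cdots q_m$ followed by $\pi$ is the required path.

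Otherwise let $s>m$ be the least index with $q_s$ on $\pi$. Consider the graph of the vertices and edges common to $\pi$ and $q$. Its component containing $q_s$ is a subpath $J=q_s\cdots q_r$ with $r\ge s$.

Form $\sigma_1$ from disjoint copies of $q$ and $\pi$ by gluing them only at $q_m$ and along $J$. It maps into $\sigma$, so it satisfies (S2). It also satisfies (S1). Indeed, two edges that leave a glued item by the same functional step have the same image in $\sigma$. That image is a common edge, so it lies in $J$ and the two edges were glued.

By Lemma 8(i), $a\to b$ and $a\to c$ are decided. The skeleton $\sigma_1$ is a loop test for the arcs from $b$ to $a$ and from $b$ to $c$. This pair is not exposed, since otherwise $b-c$ would be decided. The two end vertices of the test are distinct, by Lemma 10(ii) applied to $c$ and $a$. Hence some path $\rho$ of $\sigma_1$, from $q_L$ to the end of $\pi$, makes them adjacent.

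Follow the link of $\rho$ from $c$ to a vertex $a'$. The image of $\rho$ in $\sigma$ is a walk, so $a'$ lies over $\alpha$, as does $a$. By Lemma 10(ii), $a'\notin B$. By Lemma 10(i), $a'$ is not a child of $c$. Therefore $a'\in pa(B)$.

Let $\pi^+$ be the part of $\pi$ from its last vertex in $J$ onward. There are three possibilities for $\rho$.

1. The path $\pi$ runs through $J$ from $q_s$ to $q_r$, or $s=r$. Then $\rho$ is $q_L\cdots q_r$ followed by $\pi^+$, and $(r,\pi^+)$ is a witness.
2. The path $\pi$ runs from $q_r$ down to $q_s$, and $\rho$ is $q_L\cdots q_s$ followed by $\pi^+$. Then $(s,\pi^+)$ is a witness.
3. The path $\pi$ runs from $q_r$ down to $q_s$, and $\rho$ goes the other way around the cycle of $\sigma_1$. After reaching $q_r$, it follows $\pi$ backward to $q_m$, then $q$ forward to $q_s$, and then $\pi^+$. Call this portion $\pi'$. It is a path in $\sigma$ itself, because its two pieces of $\pi$ are disjoint and $q_{m+1},\dots,q_{s-1}$ avoid $\pi$. So $(r,\pi')$ is a witness.

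In each case the maximality of $J$ ensures that the new path does not begin with an edge of $q$. Each new index exceeds $m$, a contradiction. □

*Proof of Theorem 7.* Let $\mathcal M'$ be an orientation that satisfies $\Phi$. Let $H$ be the closure of the empty set, and take $\mathcal M_0=\mathcal M$. Both models contain $H$. Fix a skeleton $\sigma$. The two ground graphs have the same adjacencies. Whenever we consider an edge from an open link, we root $\varphi$ at one of its ends and lift it into a block $B$.

*No pair is directed both ways by $\mathcal M'$.* If an open link joins the pair, Lemma 10(iii) shows that no other path makes the pair adjacent. If all links joining it are decided, $\mathcal M'$ agrees with $\mathcal M$ on them.

*The unshielded colliders agree.* Let $(\alpha,\beta,\gamma)$ be unshielded. We may assume that the edge $\beta-\gamma$ comes from an open link. Lift the triple to $(a,b,c)$ with $b,c\in B$. Lemma 11 excludes $a\in pa(B)$. So if $a\notin B$, the edge $b\to a$ is decided, and the triple is a collider in neither model.

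Suppose $a\in B$. It suffices to show that the two arcs from $b$ form an exposed pair, since $\Phi$ then fixes whether it is a collider. If their paths in $\sigma$ meet only in a common initial segment, their union is a tree test that exposes them. Otherwise glue copies of the paths along that segment and one further component of their intersection. As in Lemma 11, this gives a loop test. Its end vertices are distinct, because they map to $\alpha\neq\gamma$. The image of $[a,c]$ in the test is not a path. By Lemma 10(iii), applied to the test, the end vertices are not adjacent.

*The ground graph of $\mathcal M'$ is acyclic.* A shortest directed cycle has no chord. If it had length at least four, the acyclic ground graph of $\mathcal M$ would have an unshielded collider on it. That contradicts the previous step.

It remains to exclude a triangle $\alpha\to\beta\to\gamma\to\alpha$. One of its edges, say $\beta\to\gamma$, comes from an open link. Lift this edge to $b,c\in B$, and lift $\alpha\to\beta$ from $b$ to a vertex $a\in B\cup pa(B)$. If $a\in pa(B)$, Lemma 11 gives the edge $\alpha\to\gamma$, so that pair is directed both ways. If $a\in B$, Lemma 10(iii) lifts the third edge too, and the lifted triangle violates (F3). Both cases are impossible.

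The Verma–Pearl criterion now gives Markov equivalence on $\sigma$. □

### 4.2 COMPLETED PARTIALLY-DIRECTED RCM

The *completed partially-directed RCM* (CPRCM) directs a link exactly when all members of $[\mathcal M]$ agree on it. By the fork test, it directs every link whose path uses a role of cardinality many. The directions of inheritance and of contagion through contacts are therefore identifiable.

The remaining links cannot be handled by completing each ground graph separately. Consider a hidden Markov structure $X_t\to X_{t+1}$, $X_t\to Y_t$ along a one-to-one time relationship. No ground graph has a compelled edge. Yet $X\to Y$ holds throughout $[\mathcal M]$, because reversing it creates a collider whichever way the chain runs. The direction of the chain itself is not identifiable.

**Sound Rules** Even without recursion, the known rules fall short. Lee and Honavar (2016) apply the four rules of Meek (1995) to the graph of attribute classes. They add three rules for known class-level non-colliders:

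- a non-collider $(X,Y,Z)$ and $X\to Y$ imply $Y\to Z$;
- a non-collider $(X,Y,Z)$ and $X\to Z$ imply $Y\to Z$;
- if all but one of the consecutive triples of a cycle are non-colliders, the remaining one is a collider.

**Proposition 12.** *These rules are incomplete for an RCM with four attribute classes and no class cycle. Moreover, tree skeletons alone do not determine Markov equivalence.*

*Proof.* Take entity classes $A,B,C$ and four binary one-to-one relationship classes without temporal declarations. Write their traversals as $a:A\to B$, $b:B\to A$, $c:C\to A$ and $e:A\to C$. Place $U,V$ on $C$ and $X,Z$ on $B$. Use the links of
$$(V,ca,X),\ (X,be,U),\ (U,\tilde ea,Z),\ (V,cabe,U),\ (X,ba,Z),\ (V,caba,Z),$$
oriented by the order $U,X,Z,V$.

Any two of these paths with a common end concatenate and cancel to a third. So every triple is shielded on tree skeletons. On other skeletons a triple is unshielded only if the walk between its ends repeats an item. This can happen only for the last three paths.

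Identifying the two $C$-items of $cabe$ gives unshielded triples $(V,X,U)$ and $(V,Z,U)$. Identifying the two $B$-items of $ba$ gives $(X,U,Z)$. The triple $(X,V,Z)$ is always shielded, since $ba$ is part of $caba$. A repetition along $caba$ identifies both its $A$-items and its $B$-items, which destroys the paths $cabe$ and $ba$. So there are no further triples.

The three triples are non-colliders. Hence the class consists of the four orders in which $V$ is last and $U$ precedes $X$ or $Z$. All 24 orders are equivalent on trees.

In particular $U\to V$ is compelled, but no rule derives it. Three of Meek's rules need non-adjacent attribute classes, and there are none. The fourth needs $U\to X$ or $U\to Z$, and neither is compelled. Each added rule needs a non-collider that has $U-V$ as one of its two edges, and there is none. □

**Extensibility** For a closed $H$, divide the open links into *groups*, the connected components under sharing an attribute class. Any two links in a clause share an attribute class. So the open links of each clause lie in one group. Groups can therefore be solved independently, and closing after a choice in one group affects no other.

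Each group has a block, unique up to isomorphism. Call the group *flat* if no attribute class occurs twice in its block. A search of the block decides this after visiting at most one more vertex than there are attribute classes. In a flat group, the links correspond exactly to the open edges of the block.

For a flat group we use the sink elimination of Dor and Tarsi (1992), as extended by Lee and Honavar (2016). Choose a remaining vertex $v$ of the block such that:

- $v$ has no decided edge directed to a remaining vertex; and
- no two open edges from $v$ to remaining vertices form an (F2) clause.

Direct the remaining open edges at $v$ into it, delete $v$, and repeat. For a group that is not flat, we show that a single guess reduces it to flat groups.

**Algorithm 1** extend$(\Phi,K)$

```
1: H := close(K); if a conflict occurs, return NONE
2: for each group Γ of H do
3:    for H′ in {H} ∪ {close(H ∪ {d}) : d an arc of a link in Γ} do
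4:       if H′ has no conflict and all its groups within Γ are flat then
5:          run sink elimination on these groups
6:          if it finishes and all clauses involving Γ hold then
7:             adopt the result as H; go to the next group
8:    return NONE
9: return H
```

**Theorem 13.** *Given $\Phi$ and any set $K$ of arcs from the links of $\mathcal M$, Algorithm 1 runs in polynomial time. It returns a member of $[\mathcal M]$ that contains $K$ if one exists, and NONE otherwise.*

*Proof.* The time bound is immediate. Any output satisfies $\Phi$, so it belongs to $[\mathcal M]$ by Theorem 7.

Suppose a solution $\mathcal M_0\supseteq H$ exists. It is ground-acyclic by Theorem 7, so Lemmas 8 and 9 apply. Since groups are independent, it suffices to show that the inner loop succeeds for each group. Let $B$ be its block.

*Flat groups.* A sink of $\mathcal M_0$ among the remaining vertices can always be chosen, so elimination finishes. It orients the graph induced by $B$ acyclically. Since $H$ is closed, any clause that it does not yet satisfy has at least two undecided literals. An (F2) clause of this kind holds by the rule for choosing $v$. For an (F3) clause, the two open edges place a copy of the triangle inside $B$, so the clause holds by acyclicity.

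*Other groups.* Suppose some vertex of a block has no parent in that block. By Lemma 9 this vertex is unique. Every automorphism that preserves the block fixes it and is the identity, so the group is flat. In particular, groups with finite blocks are flat. In the present case, then, $f(x)$ exists for every $x\in B$.

Consider the directed chain
$$\cdots\to f^2(x)\to f(x)\to x .$$
Vertices two places apart are not adjacent, since otherwise $f$ would not select the first parent. So its consecutive triples are unshielded and give (F2) clauses.

Automorphisms preserving $B$ commute with $f$. Hence the arc from $f(y)$ to $y$ depends only on the attribute class of $y$. Going backward, the arcs of the chain are therefore eventually periodic. Let $d\in\mathcal M_0$ be an arc of the period. Propagation from $d$ decides every arc of the period. By Lemma 8(iii), these arcs are not all decided in $H$, so the link of $d$ is open.

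Let $H'$ be the closure of $H\cup\{d\}$. It is contained in $\mathcal M_0$. Suppose a block $B'\subseteq B$ of $H'$ is infinite. Lemma 8(i) and finite degrees give $pa(B')=\emptyset$, so $B'$ contains all ancestors of its vertices. By Lemma 9 for $B$, it contains all sufficiently remote vertices of the chain. Their edges are decided in $H'$, which contradicts Lemma 8(iii) for $B'$.

So all groups of $H'$ within this group are flat, and the first case applies. □

To compute the CPRCM, run Algorithm 1 with $K=\{d\}$ for each arc $d$. Background knowledge is handled by adding it to $K$ in every call.

## 5 CAUSAL DISCOVERY ALGORITHM

We assume causal sufficiency and a known bound $h$ on path lengths. We also assume that the distribution on each queried skeleton is Markov and faithful to its ground graph. An oracle answers conditional independence queries among the attributes of items in a specified skeleton. Missing participants are attached before a skeleton is queried.

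**Algorithm 2** Discovery of a recursive RCM

```
Input: schema, oracle, hop bound h
1: for each candidate arc (X,P,Y) with at most h steps do
2:    build the path skeleton labeled P, with ends i and j
3:    keep its link if no set of other vertices separates i.X and j.Y
4: for each exposed pair do
5:    choose a test skeleton that exposes it
6:    find a set S that separates the two end vertices
7:    add (F2) to Φ if S contains the middle vertex; otherwise add (F1)
8: add the clauses (F3) to Φ
9: for each arc d of each link do
10:   if extend(Φ, {reverse of d}) = NONE then direct the link as d
11: return the links and these directions
```

**Theorem 14 (Soundness and Completeness).** *Let $\mathcal M$ be any ground-acyclic RCM whose paths have at most $h$ steps. Under the assumptions above, Algorithm 2 returns the CPRCM of $\mathcal M$. Every skeleton it queries has at most one cycle and at most $2h+1$ items, apart from pendant participants.*

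*Proof.* In a DAG, two vertices are non-adjacent exactly when some set $d$-separates them. The middle vertex of an unshielded triple lies in no such set if the triple is a collider, and in every such set otherwise (Spirtes et al., 2000).

A path skeleton has only one path between its ends, so Lines 1–3 recover exactly the links. The links determine the exposed pairs and the clauses (F3), so Lines 4–8 recover $\Phi$. By Theorems 7 and 13, Line 10 directs a link exactly when no member of $[\mathcal M]$ directs it the other way. The bounds follow from Definition 5. □

As in earlier algorithms, the number of candidate arcs and the search for separating sets can be exponential. All other steps are polynomial in the size of the recovered model.

## 6 SUMMARY AND DISCUSSION

Class-level acyclicity is not needed for a complete and tractable theory of Markov equivalence under path semantics. It is enough that the ground graphs be acyclic, and that condition can be checked exactly. Equivalence on all skeletons then reduces to skeletons with at most one cycle, and trees alone do not suffice. Completion needs at most one guessed arc per group before ordinary sink elimination applies.

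Three limits remain.

1. Our oracle answers queries about a specified skeleton. We showed that the usual adjacency search fails for recursive models when queries range over all skeletons at once, but we have not characterized what such queries identify.
2. We assume exact answers and access to the test skeletons. Learning from one large database also requires a statistical analysis.
3. We allow cardinality constraints and one temporal order. Constraints that force two different paths to reach the same item, as in a spatial grid, would invalidate the tree constructions used here.

## References

Ahsan, R., Arbour, D., and Zheleva, E. (2022). Relational causal models with cycles: Representation and reasoning. In *Conference on Causal Learning and Reasoning*. arXiv:2202.10706.

Ahsan, R., Arbour, D., and Zheleva, E. (2023). Learning relational causal models with cycles through relational acyclification. In *Proceedings of AAAI*.

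Andersson, S. A., Madigan, D., and Perlman, M. D. (1997). A characterization of Markov equivalence classes for acyclic digraphs. *The Annals of Statistics*, 25(2):505–541.

Benois, M. (1969). Parties rationnelles du groupe libre. *Comptes Rendus de l'Académie des Sciences, Série A*, 269:1188–1190.

Cozman, F. G. and Mauá, D. D. (2018). The complexity of Bayesian networks specified by propositional and relational languages. *Artificial Intelligence*, 262. arXiv:1612.01120.

De Bona, G. and Cozman, F. G. (2018). On the coherence of probabilistic relational formalisms. *Entropy*, 20(4).

Dor, D. and Tarsi, M. (1992). A simple algorithm to construct a consistent extension of a partially oriented graph. Technical Report R-185, UCLA.

Ejaz, A. and Bareinboim, E. (2026). Relational structural causal models. arXiv:2606.14892.

Friedman, N., Getoor, L., Koller, D., and Pfeffer, A. (1999). Learning probabilistic relational models. In *Proceedings of IJCAI*, pages 1300–1309.

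Jaeger, M. (1997). Relational Bayesian networks. In *Proceedings of UAI*. arXiv:1302.1550.

Lee, S. and Honavar, V. (2015). Lifted representation of relational causal models revisited: Implications for reasoning and structure learning. In *UAI Workshop on Advances in Causal Inference*. arXiv:1508.02103.

Lee, S. and Honavar, V. (2016). A characterization of Markov equivalence classes of relational causal models under path semantics. In *Proceedings of UAI*.

Maier, M., Marazopoulou, K., Arbour, D., and Jensen, D. (2013). A sound and complete algorithm for learning causal models from relational data. In *Proceedings of UAI*, pages 371–380.

Marazopoulou, K., Maier, M., and Jensen, D. (2015). Learning the structure of causal models with relational and temporal dependence. In *Proceedings of UAI*, pages 572–581.

Meek, C. (1995). Causal inference and causal explanation with background knowledge. In *Proceedings of UAI*, pages 403–410.

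Perković, E. (2020). Identifying causal effects in maximally oriented partially directed acyclic graphs. In *Proceedings of UAI*.

Pósa, L. (1976). Hamiltonian circuits in random graphs. *Discrete Mathematics*, 14(4):359–364.

Spirtes, P., Glymour, C., and Scheines, R. (2000). *Causation, Prediction, and Search*. MIT Press.

Verma, T. and Pearl, J. (1990). Equivalence and synthesis of causal models. In *Proceedings of UAI*, pages 220–227.
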